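# A Short Proof of Fast and Robust Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much analysis does multi-Bulyan need? El-Mhamdi, Guerraoui and Rouault stated three properties of this gradient aggregation rule, for $n\ge 4f+3$ workers of which $f$ are Byzantine: strong Byzantine resilience, cost $O(d)$ in dimension $d$, and slowdown $\frac{n-2f-2}{n}$ with respect to averaging. We give a short, self-contained proof with the same range of $n,f$ and no stronger noise condition. Resilience comes from an inequality on three real numbers, and convergence needs only second moments.

Their paper describes the rule twice, in words and in pseudocode, and the descriptions differ. We prove all three properties for the first. For the second we prove everything except the coordinate-wise bound in strong resilience, which we show is false.

## I. Introduction

In distributed stochastic gradient descent (SGD), a server combines the gradients sent by $n$ workers. If it averages them, one Byzantine worker can dictate the update. Krum [2] prevents this by choosing a vector close to many others, and multi-Krum averages several such vectors. Bulyan [3] adds a coordinate-wise filter, so that an attacker cannot concentrate its whole deviation on one coordinate. The main theorem of [1] (Theorem 2 there) says that their combination, multi-Bulyan, keeps this protection at nearly the speed of averaging.

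The argument in [1] has three layers. It first bounds the bias and the moments of orders two to four of multi-Krum. It then invokes the convergence analysis of [2], [4], which uses a quartic potential and three applications of the quasi-martingale theorem. Finally it appeals to [3] to carry resilience through the filter. This last layer needs repair, because [3] argues that every value kept by the filter lies between two correct values. With $f=1$, correct values $-2,-2,0,0$ and Byzantine value $1$, the filter keeps $0,0,1$.

Later work treats some of the ingredients by deterministic inequalities [6], [7], as we do. The shortest treatment of multi-Krum we know is that of Bareilles et al. [8], which concerns one run of that rule, without the filter. Xie et al. [5] analyze a related filter that keeps $n-f$ of $n$ values. Sharma et al. [9] verify a variant of Bulyan whose filter is an ordinary trimmed mean, and observe that their bound does not depend on how the vectors were selected. These results do not give the theorem of [1].

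Our proof removes the first layer and shortens the other two. In each coordinate, the filter's error is bounded by the errors of three correct workers, whatever selection precedes it (Lemma 3). This inequality gives the coordinate-wise guarantee. Summed over coordinates, it bounds the mean-square error, and convergence follows from one supermartingale and a telescoping sum (Lemma 2). These two lemmas suffice for the rule described in words in [1]. We analyze Krum scores (Lemma 1) only to cover multi-Krum and the pseudocode as well.

**Paper organization.** Section II gives the rules and the exact meaning of the claims. Section III treats multi-Krum and convergence, and Section IV proves the main theorem. Section V, on which no proof depends, shows that three other readings of that theorem are false. Section VI concludes.

## II. Background

### A. Stochastic Gradient Descent

To minimize $Q:\mathbb R^d\to\mathbb R$, the server starts from a fixed $x_0$ and sets $x_{t+1}=x_t-\gamma_tF_t$, where $F_t$ aggregates the submitted vectors $V_1,\dots,V_n$. Given the past, the correct workers submit independent copies of an estimator $G(x_t,\xi)$ of $g_t=\nabla Q(x_t)$. The Byzantine vectors may depend arbitrarily on the past and on the correct vectors. We write $\mathbb E_t$ for expectation given the past, and drop $t$ when discussing one step.

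Let $\sigma_j^2$ be the variance of the coordinate $G[j]$, and put $d\sigma^2=\sum_j\sigma_j^2$. Fix $n-f$ correct workers and count all the others as Byzantine. We write
$$S=\sum_{i\text{ correct}}\|V_i-g\|^2,\qquad\text{so that}\qquad \mathbb ES=(n-f)\,d\sigma^2 .$$

Let $\eta^2=2(n+f^2)$. We assume the following.

- **(A1)** $Q$ is non-negative and $C^2$.
- **(A2)** $\gamma_t\ge0$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$.
- **(A3)** $\mathbb EG(x,\xi)=\nabla Q(x)$ and $\mathbb E\|G(x,\xi)\|^2\le A(1+\|x\|^2)$ for a constant $A$.
- **(A4)** For some $0\le\alpha<\pi/2$ and all $x$, $\ \eta\sqrt d\,\sigma(x)\le\|\nabla Q(x)\|\sin\alpha$.
- **(A5)** For some $D>0$ and $0\le\varphi<\pi/2-\alpha$, $\ \langle x,\nabla Q(x)\rangle\ge\|x\|\,\|\nabla Q(x)\|\cos\varphi$ whenever $\|x\|^2\ge D$.

These follow from the hypotheses of [1, Lemma 2]. In particular, both expressions for $\eta(n,f)^2$ in [1] are at least $2(n+f^2)$.

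We use two textbook facts. A non-negative supermartingale is almost surely bounded. If $\nabla Q$ is $L$-Lipschitz, then $Q(x+h)\le Q(x)+\langle\nabla Q(x),h\rangle+\frac L2\|h\|^2$.

### B. Algorithms

Ties are broken by any fixed rule. The median of an even number of values is the midpoint of the two middle ones.

Given a pool of $k\ge2f+3$ vectors, let $q=k-f-2$. The *score* of a vector is the sum of its squared distances to the $q$ nearest other vectors of the pool, called its *neighbors*. **Multi-Krum** averages the $m\le q$ vectors of lowest score, with $m=q$ by default. The vector of lowest score is the *winner*.

For **multi-Bulyan**, let $n\ge4f+3$ and $\tilde m=n-2f-2$. The two descriptions in [1] are as follows.

- *Direct form* (the text of [1, Section II-B]). Select $m\ge2f+1$ of the submitted vectors by their scores. In each coordinate, average the $m-2f$ selected values that are closest to the median of the selected values.
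- *Pre-averaged form* ([1, Algorithm 1], with one round for each of the $\tilde m$ rows of its arrays). Run multi-Krum $\tilde m$ times, each time recording its output and removing the winner from the pool. In each coordinate, average the $\tilde m-2f$ recorded *outputs* that are closest to the median of the *winners*.

Our analysis of the direct form holds for any way of selecting the $m$ vectors. It therefore also covers Algorithm 1 of [1] when its last step averages winners instead of outputs, in which case $m=\tilde m$.

### C. Byzantine Resilience

**Definition 1 (Weak resilience).** A rule is weakly resilient if, under (A1)–(A5) and for every Byzantine behavior, $\nabla Q(x_t)\to0$ almost surely.

This is the conclusion drawn in [1, Lemma 2]. The definition in [1] is worded as convergence of $x_t$ itself. We obtain that too when the critical points are isolated. Without an extra hypothesis it fails even for noiseless gradient descent (Section V-C).

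**Definition 2 (Strong resilience).** A weakly resilient rule is strongly resilient if, for each coordinate $j$, some correct worker $i$ satisfies $\mathbb E|F[j]-V_i[j]|=O(1/\sqrt d)$.

Here $n$ is fixed and the noise is normalized by $\max_j\sigma_j=O(1/\sqrt d)$. This normalization is implicit in [3, Proposition 2], from which [1] takes the bound. Our estimate will be explicit in $\sigma_j$.

### D. Slowdown

In [1], slowdown is a ratio of step counts, and it is estimated by counting the vectors averaged. We make it precise through the standard guarantee for smooth non-convex descent, as used for biased gradients in [10].

**Definition 3 (Speed and slowdown).** Suppose all workers are correct. The *speed* of a rule is the largest $v$ such that
$$\mathbb E\,Q(x-F/L)\le Q(x)-v\,\|g\|^2/(2L)$$
for every $Q$ with $L$-Lipschitz gradient, every unbiased estimator satisfying (A4), and every $x$. Its *slowdown* is its speed divided by that of averaging.

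By telescoping, speed $v$ guarantees $\min_{t<T}\mathbb E\|g_t\|^2\le\varepsilon$ once $T\ge2LQ(x_0)/(v\varepsilon)$. The slowdown is thus the ratio of the guaranteed step counts, and larger is better. No rule has speed above $1$, as $Q=L\|x\|^2/2$ shows. So a positive lower bound on the speed also bounds the slowdown.

One computation will cover all our rules. Suppose each $F[j]$ is a convex combination $\sum_{i\in U}w_iV_i[j]$ with $\sum w_i^2\le\omega$. The weights may depend on $j$ and on the inputs. Cauchy–Schwarz in each coordinate gives
$$\|F-g\|^2\le\omega\sum_{i\in U}\|V_i-g\|^2. \tag{1}$$
If all workers are correct, (A4) and $\eta^2\ge2n$ give $\mathbb E\|F-g\|^2\le\omega nd\sigma^2\le\frac\omega2\|g\|^2$. Smoothness gives $Q(x-F/L)\le Q(x)-(\|g\|^2-\|F-g\|^2)/(2L)$. Hence
$$\text{slowdown}\ \ge\ 1-\omega/2. \tag{2}$$

## III. Multi-Krum: Weak Byzantine Resilience and Slowdown

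**Theorem 1.** *Let $n\ge2f+3$.*

*(i) Multi-Krum is weakly resilient for every $1\le m\le n-f-2$.*

*(ii) For $m=n-f-2$, its slowdown is at least $m/n$.*

**Proof of (i).** We bound the error of one step, and then show that such a bound implies convergence.

**Lemma 1.** *Consider any pool of $k\ge 2f+3$ submitted vectors. If a Byzantine vector $B$ is among the $q=k-f-2$ of lowest score, then*
$$\|B-g\|^2\le\frac{2(q+7)}{3(q-f+1)}\,S\le\frac{f+8}{3}\,S .$$

*Proof.* We compare scores, as in [2], [7], [8]. Here $f\ge1$ and $q\ge f+1\ge2$. At most $f-1$ of the $f+2$ rejected vectors are Byzantine, so three of them are correct. Extend these three to a set $J$ of $q+1$ correct members of the pool, with mean $\bar V$. Then $S'=\sum_{l\in J}\|V_l-\bar V\|^2\le S$. Each of the three satisfies
$$\operatorname{score}(B)\le\operatorname{score}(V_i)\le\sum_{l\in J}\|V_i-V_l\|^2=(q+1)\|V_i-\bar V\|^2+S'.$$
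Adding the three inequalities gives $3\operatorname{score}(B)\le(q+4)S$.

Next, $B$ has at least $q-f+1$ correct neighbors $V_l$. Summing $\|B-g\|^2\le2\|B-V_l\|^2+2\|V_l-g\|^2$ over them gives
$$(q-f+1)\|B-g\|^2\le2\operatorname{score}(B)+2S\le\tfrac23(q+7)S .$$
The resulting bound decreases in $q$, and equals $\frac{f+8}3S$ at $q=f+1$. ∎

**Lemma 2.** *A rule is weakly resilient if at every step*
$$\mathbb E_t\|F_t-g_t\|^2\le\eta^2d\sigma^2(x_t). \tag{3}$$
*Moreover, almost surely, $x_t$ is bounded, and it converges if the critical points of $Q$ are isolated.*

*Proof.* We follow Bottou's plan of confinement and then descent [4], using the rescaling of Robbins and Siegmund [11]. By (3) and (A4),
$$\|\mathbb E_tF_t-g_t\|\le\|g_t\|\sin\alpha,\qquad \mathbb E_t\|F_t\|^2\le4\|g_t\|^2. \tag{4}$$

*Confinement.* Let $p_t$ be the projection of $x_t$ on the ball $\|x\|^2\le D$, and let $Y_t=1+\|x_t-p_t\|^2$. The vector $x_t-p_t$ vanishes inside the ball and is a positive multiple of $x_t$ outside it. So (A5) and (4) give
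$$\langle x_t-p_t,\mathbb E_tF_t\rangle\ge(\cos\varphi-\sin\alpha)\,\|x_t-p_t\|\,\|g_t\|\ge0 .$$
By (A3) and (4), $\mathbb E_t\|F_t\|^2\le CY_t$ for a constant $C$. Expanding $Y_{t+1}\le1+\|x_t-p_t-\gamma_tF_t\|^2$ now gives $\mathbb E_tY_{t+1}\le(1+C\gamma_t^2)Y_t$. Thus $Y_t/\prod_{s<t}(1+C\gamma_s^2)$ is a non-negative supermartingale. The product converges, so $x_t$ is almost surely bounded.

*Descent.* Fix an integer $K$ and let $\tau$ be the first time that $\|x_t\|>K$. By confinement, it suffices to argue on $\{\tau=\infty\}$ for each $K$. Multiply $Q$ by a smooth, non-negative, compactly supported function equal to $1$ near the ball of radius $K$. The result $\tilde Q\ge0$ has an $L$-Lipschitz gradient for some $L$. On $\{t<\tau\}$, (4) gives
$$\mathbb E_t\tilde Q(x_{t+1})\le\tilde Q(x_t)-(1-\sin\alpha)\gamma_t\|g_t\|^2+2L\gamma_t^2\|g_t\|^2 .$$
The last terms have a bounded sum, because $g_t$ is bounded before $\tau$. Telescoping yields $\mathbb E\sum_{t<\tau}\gamma_t\|g_t\|^2<\infty$. By (4), also $\mathbb E\sum_{t<\tau}\gamma_t\|F_t\|^2<\infty$.

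On $\{\tau=\infty\}$, both series therefore converge almost surely. Hence the increments
$$\big|\|g_{t+1}\|^2-\|g_t\|^2\big|\le2L\gamma_t\|g_t\|\|F_t\|+L^2\gamma_t^2\|F_t\|^2$$
are summable, and $\|g_t\|^2$ has a limit. That limit is $0$ because $\sum\gamma_t=\infty$.

Finally, $\gamma_tF_t\to0$, so the limit points of the bounded sequence $x_t$ form a connected set of critical points. If critical points are isolated, this set is a single point. ∎

We now check (3) for multi-Krum. By convexity, its squared error is at most the largest squared error of a selected vector. If $f=0$, this is at most $S$, which suffices. If $f\ge1$, put $c=n-2f-1\ge2$. Lemma 1 gives $\mathbb E\|F-g\|^2\le\max(n-f,\kappa)\,d\sigma^2$, where
$$\kappa=\frac{2(c+f+1)(c+f+6)}{3c}\le\frac{2c+f^2+11f+20}{3}=\eta^2-\frac{4c+5f^2+f-14}{3}\le\eta^2 .$$

**Proof of (ii).** Apply (2) with $\omega=1/m$. Since $n=m+(f+2)\le2m(f+2)$, the slowdown is at least $1-\frac{f+2}n=\frac mn$. ∎

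## IV. Multi-Bulyan: Strong Byzantine Resilience and Slowdown

**Theorem 2.** *Let $n\ge4f+3$ and $\tilde m=n-2f-2$.*

*(i) Both forms of multi-Bulyan are weakly resilient. The direct form is strongly resilient: for every coordinate $j$ and every correct worker $i$,*
$$\mathbb E|F[j]-V_i[j]|\le\big(1+\sqrt{3n/2}\,\big)\,\sigma_j .$$

*(ii) Both forms take $O(n^2d+n^3)$ operations, which is $O(d)$ for fixed $n$.*

*(iii) The direct form with $m\ge\tilde m$ and the pre-averaged form have slowdown at least $\tilde m/n$.*

**Proof for the direct form.** The main step is one-dimensional.

**Lemma 3.** *Take $m\ge2f+1$ real values $z_i$, at most $f$ of them Byzantine. Let $y$ be the mean of the $b=m-2f$ values closest to their median $M$. Then, for every real $a$,*
$$(y-a)^2\le\tfrac32\sum_{i\text{ correct}}(z_i-a)^2 .$$

*Proof.* By translation and reflection, assume $a=0\le y$. Let $u$ be the largest correct value. If $y\le u$ we are done. This covers $b\le2$: the kept values are then middle values, and at least $f+1$ values are as large as the upper middle one.

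So let $y>u$, which forces $b\ge3$ and $f\ge1$. Some kept value exceeds $u$. Every correct value that is at least $M$ is strictly closer to $M$ than that one, and so is kept. There are at least $m/2-f=b/2>1$ such correct values. One is $u$; let $u'$ be another.

One of the $2f$ discarded values is correct. Call it $\ell$; by the above, $\ell<M$. Every kept value is at least as close to $M$ as $\ell$ is, and hence is at most $2M-\ell\le2u'-\ell$. At least half of the kept values obey the smaller bound $u$. Therefore
$$y\le\tfrac12(u+2u'-\ell),$$
and Cauchy–Schwarz gives $y^2\le\frac32(u^2+u'^2+\ell^2)$. ∎

(i) Apply Lemma 3 to coordinate $j$ with $a=g[j]$, and enlarge the sum to all $n-f$ correct workers. The right side no longer depends on the selection, so
$$\mathbb E(F[j]-g[j])^2\le\tfrac32\,n\,\sigma_j^2 .$$
Summing over $j$ gives (3), and Lemma 2 gives weak resilience. Taking the square root instead, and adding $\mathbb E|V_i[j]-g[j]|\le\sigma_j$, gives the coordinate-wise bound.

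(ii) Compute all pairwise distances once, in $O(n^2d)$ operations. With linear-time selection, each of at most $n$ scoring rounds costs $O(n^2)$, and the filter costs $O(n)$ per coordinate.

(iii) Each coordinate averages $b=m-2f$ submitted values, so (2) applies with $\omega=1/b$. Since $m\ge\tilde m$, we have $n\le b+4f+2\le(4f+3)b$. The slowdown is therefore at least $1-\frac{4f+3}{2n}\ge\frac{\tilde m}n$.

**Proof for the pre-averaged form.** Fix a coordinate. It averages the outputs of $b=n-4f-2$ rounds. Each of these puts uniform weights on a set of submitted vectors. The sets have distinct sizes $q_1<\dots<q_b$, all at least $f+1$, so $q_r\ge f+r$. Two such weight vectors have inner product at most $1/\max(q_r,q_{r'})$. Their average $w$ thus satisfies
$$\sum_iw_i^2\le\frac1{b^2}\sum_{r=1}^b\frac{2r-1}{f+r}\le\frac{2}{2f+b+1}=\frac2{n-2f-1}=:\omega .$$
The second inequality is Jensen's, as the summand is concave in $r$.

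(i) Since $n\ge4f+3$, we have $\omega\le3/(n-f)$. Apply (1) with $U$ the set of vectors selected in some round, and use Lemma 1 for its Byzantine members:
$$\mathbb E\|F-g\|^2\le\frac3{n-f}\Big(1+\frac{f(f+8)}3\Big)\mathbb ES=(f^2+8f+3)\,d\sigma^2\le\eta^2d\sigma^2 .$$
Lemma 2 gives weak resilience.

(ii) The only additional work is one average per round, which costs $O(n^2d)$ in total.

(iii) By (2), the slowdown is at least $1-\frac1{n-2f-1}\ge1-\frac2n\ge\frac{\tilde m}n$. ∎

## V. Counterexamples

### A. The Pre-averaged Form Is Not Strongly Resilient

Fix any $f\ge1$ and $n\ge4f+3$. Let $Q=\|x\|^2/2$ and
$$G=x\pm\frac{\|x\|}{4\eta}\,\rho\,e_J ,$$
where the sign, the radius $\rho\in[1,2]$ and the axis $J\in\{2,\dots,d\}$ are independent and uniform. The assumptions, including those of [1], hold with $\alpha=\pi/6$ and $\varphi=0$. At a point with $\|x\|=4\eta$, we have $\sigma_1=0$ and $\sigma_j\le2/\sqrt{d-1}$.

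Let only one worker misbehave. With probability tending to $1$ as $d\to\infty$, the other $n-1$ draw distinct axes and distinct radii. The attacker then submits $g+\rho_0e_1$, choosing $\rho_0\in[1,2]$ to be the $(\tilde m+1)$-th smallest of the $n$ radii.

All squared distances now have the form $\rho_i^2+\rho_l^2$, and in every pool the score increases strictly with the radius. Indeed, if $\rho_i<\rho_l$, give $i$ the neighbors of $l$, replacing $i$ by $l$ if necessary. This lowers at least $q-1\ge1$ terms and raises none.

Round $t$ therefore averages the ranks $t,\dots,n-f-2$ and removes rank $t$. Since $t\le\tilde m<\tilde m+1\le n-f-2$, the attacker's vector enters every average. Thus $F[1]\ge g[1]+1/n$, while every other worker has $V_i[1]=g[1]$. It follows that
$$\mathbb E|F[1]-V_i[1]|\ge(1-o(1))/n ,$$
which is not $O(1/\sqrt d)$.

### B. The Slowdown Is Not a Ratio of Mean-Square Errors

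One might read the count in [1] as saying that multi-Bulyan is as accurate as an average of $\tilde m$ independent gradients. Let $d=1$, and let every worker submit $a+X$, where $X$ is Bernoulli with parameter $p=f/(2n)$ and $a$ is large enough for (A4).

By Markov's inequality, with probability at least $1/2$, at most $f$ workers draw $X=1$. Lemmas 1 and 3 are deterministic and hold for any reference point. Applied at $a$, with those workers counted as Byzantine, they give $F=a$ in both forms.

The mean-square error is therefore at least $p^2/2$. This is at least $f/4$ times that of averaging, whereas $n/\tilde m\le3$. That reading fails for $f>12$.

### C. The Iterates Need Not Converge

We adapt the classical spiral example (see [12]). In polar coordinates $(r,\theta)$, put $s=1/(r-1)$ and $\psi=s-\theta$. Take a smooth $Q\ge0$ equal to $0$ for $r\le1$, to $e^{-s+2\sin\psi}$ for $1<r\le2$, and to $r^2$ for $r\ge3$. With no noise and no attacker, every rule above returns $\nabla Q$. Let $\gamma_t=1/(t+1)$, start with $s_0$ large and $\psi_0<0$, and follow $\theta$ continuously.

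The first two derivatives of $Q$ are $O(s^4Q)$. While $s$ is large, a step is thus much shorter than $r-1$, decreases $Q$, and changes $\psi$ by
$$\gamma_ts^4Q\,\big(1-2\cos\psi+o(1)\big),$$
where $o(1)$ refers to $s\to\infty$. The decrease of $Q$ keeps $s_t\ge s_0-4$, so this description holds at every step. The change in $\psi$ is smaller than $1/2$ in size and is negative when $\psi\in[-1/2,0]$. Hence $\psi_t<0$ for all $t$.

A critical point with $1<r\le2$ would need both $\cos\psi=0$ and $\cos\psi=1/2$, so there is none. Lemma 2 then forces $s_t\to\infty$. Thus $\theta_t>s_t$ tends to infinity by vanishing steps, and every point of the unit circle is a limit point of $x_t$.

## VI. Concluding Remarks

**Where the robustness comes from.** In the direct form, the filter alone provides both kinds of resilience, because at most $f$ of its inputs are Byzantine. Averaging before filtering loses this property, since one Byzantine vector can enter every input. Filtering the winners restores it at no extra cost.

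**The angle and moment conditions.** We did not need the $(\alpha,f)$-Byzantine resilience of [2], but it follows for all the rules above. Its angle condition is a consequence of (4). Our deterministic bounds, with $0$ in place of $g$, give $\|F\|^2\le C\sum_{i\text{ correct}}\|V_i\|^2$ with $C=C(n,f)$. Hence $\mathbb E\|F\|^r\le C_r\,\mathbb E\|G\|^r$ for every $r\ge2$.

**The role of the noise condition.** Assumption (A4), inherited from [1], [2], is restrictive: it makes the noise vanish at critical points. It is also the reason the slowdown is mild. Filtering can increase the mean-square error considerably (Section V-B), but under (A4), and with no attacker, that error stays below $\frac{2f+2}{n}\|g\|^2$.
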